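# Local learning suffices for near-optimal exploration in a changing world

Claude

*Autonomous unpublished manuscript*

An action that paid poorly yesterday may pay well today, and an animal is not told how often this happens. Wang, Lynch and Halassa proposed that the basal ganglia explore by sampling from ensembles of synapses with diverse learning rates, and gave a near-optimal regret bound for stationary rewards [1]. Much of their circuit's appeal is that it is *local*. Each action draws a value from its own synapses, the largest value wins, and only the winner learns. The known algorithms that follow arbitrary changes at the optimal rate use more than this: clocks, importance weights, or restarts shared by all actions. We ask whether this coordination is necessary.

We show that it is largely unnecessary. Take $A$ actions, a known horizon $T\ge A$, and rewards in $[0,1]$ whose means are fixed in advance and consist of $L$ constant pieces, summed over the actions. We construct a local circuit with $O(\log T)$ fixed learning rates that has regret $O(\sqrt{ALT}\log T)$ without knowing $L$. For $2A\le L\le T/A$, every algorithm has worst-case regret $\Omega(\sqrt{ALT})$. A second, very simple local circuit is optimal up to $\log^2T$ in this range when its ensemble size is tuned to $L$. Its bound holds even if an adaptive adversary controls the changes and which actions are available. Finally, the averaging circuit of [1], with constant learning rates and nonnegative initial weights common to the actions, cannot adapt to unknown volatility. On some two-armed task it loses a factor $\Omega(T^{1/6})$.

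## Additional Details

Let $S$ count the stationary phases, so that simultaneous changes count once. Exp3.S has regret $\tilde O(\sqrt{AST})$ when $S$ is known [2]. AdSwitch, ADA-ILTCB⁺ and MASTER reach this rate for unknown $S$ [3], and Zhang recently did so for oblivious adversarial rewards [4]. None of these is local.

Rules closer to being local have weaker guarantees. Discounting and sliding windows need tuning, and their $\sqrt{ST}$ bounds depend on the gaps between actions [5]. Change detection with forced exploration needs detectable, well-separated changes [6]. The index rule RAW-UCB needs the means never to increase [7]. The sequel to [1] handles strategy switching by adding a frontal thalamocortical network [8]. To our knowledge, no local rule was known to have regret $\tilde O(\sqrt{ST})$ on all two-armed tasks, even for known $S$.

We borrow several ideas:

- Exploratory runs of length $n$, started at a rate proportional to $n^{-1/2}$, come from [3]. So does testing against a running minimum of optimistic estimates.
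- Raising exploration with the square root of the number of alarms is due to Besson et al. [6].
- Comparing confidence intervals across timescales is Lepski's method [9].
- Theorem 2 uses a comparison inequality of Agrawal and Goyal [10], and a random-walk representation familiar from models of evolution [11].

The main new step is to produce the exploratory runs when an action cannot tell how much time has passed, how good its rivals are, or why it was chosen.

Our results concern normative models, and we do not analyze neural dynamics. In terms of $S$ rather than $L$, our untuned bound exceeds the optimal rate by $A^{1/4}\log T$. We do not know whether locality forces this power of $A$.

## Model

There are $T$ trials and $A$ actions, with $2\le A\le T$. Choosing, or *pulling*, action $a$ on trial $t$ gives a reward in $[0,1]$ with conditional mean $\mu_t(a)$. Except in Theorem 2, the means are fixed in advance and all actions are always available. If $\alpha_t$ is the chosen action, the regret is
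$$R=\mathbb E\sum_{t\le T}\big(\max_a\mu_t(a)-\mu_t(\alpha_t)\big).$$
A *phase* is a maximal interval on which the vector $\mu_t$ is constant. There are $S$ phases. Let $S_a$ be the number of constant pieces of $t\mapsto\mu_t(a)$, and let $L=\sum_aS_a$. Then $\max(A,S)\le L\le AS$. All implied constants are universal.

**Local circuits.** Each action has a private state. On every trial the actions draw independent *bids* from distributions determined by their states. The largest bid wins, with ties broken in a fixed order. The winner updates its state using its reward and fresh randomness, and nothing else changes. No state has access to the trial number, to another action's state, or to any bid, including its own.

**The averaging circuit** of [1] is local. Each action has $M$ synapses with initial weights $\bar v_i$ and learning rates $\eta_i$. It bids the mean weight of a uniformly random $K$-subset. After a reward $r$, the winner applies the delta rule
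$$v_i\leftarrow v_i+\eta_i(r-v_i).\tag{1}$$

**The burst circuit** keeps (1). Set
$$\Lambda=3\ln(2T),\qquad J=\lceil\log_4T\rceil,\qquad \eta_i=\min(1,\Lambda4^{-i}),\qquad b_i=\Lambda2^{-i},$$
and fix a nondecreasing function $q:[T]\to[1/T,1]$. For each $i\in[J]$, an action has two synapses $v_i^+,v_i^-$ with rate $\eta_i$ and initial weights $1$ and $0$. It also has a *ceiling* $u$ and a counter $N$, both initially $1$.

An action can run *bursts*, indexed by $i\in[J]$. Once started, burst $i$ runs until that action has been pulled $4^i$ more times. The action's *level* $\lambda$ is the smallest index of a running burst, or $J+1$ if there is none. Initially there is none.

With probability $q(N)$ the action *probes*, that is, bids $+\infty$. Otherwise it bids
$$x+24b_\lambda,\qquad\text{where } x=\min_i\,(v_i^++3b_i).$$
The winner then takes three steps.

1. It applies (1) to all its synapses and sets $u\leftarrow\min\big(u,\min_i(v_i^++b_i)\big)$.
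2. If $\max_i(v_i^--b_i)>u$, it raises an *alarm*. Its synapses and ceiling return to their initial values, and $N$ increases by one.
3. It draws $I\ge1$ with $\Pr(I=i)=2^{-i}$. If $I$ is smaller than the level it had when bidding, it starts burst $I$.

Probes supply isolated samples, and bursts turn some of them into long runs. The restriction in step 3 means that a burst can start only shorter bursts. This prevents runaway exploration at every gap size at once, although the action does not know its gap.

**The turnover circuit** samples one synapse, as the averaging circuit does when $K=1$. Each action has $M$ plastic weights in $[0,1]$, initialized arbitrarily, and one weight fixed at $1$. It bids one of these $M+1$ weights uniformly at random. The winner rounds its reward $r$ to $1$ with probability $r$ and to $0$ otherwise, and draws $U$ uniformly from $[0,1]$.

- After a $1$, its smallest plastic weight $v$ becomes $\max(v,U)$.
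- After a $0$, its largest plastic weight $v$ becomes $\min(v,U)$.

Thus only the plastic synapse with the largest prediction error learns, and it moves toward the outcome by a random amount.

## Result

We first show that a local circuit can adapt to unknown volatility.

**Theorem 1.** *Let $2\le A\le T$, let the means be fixed in advance, and let all actions be always available. The burst circuit has regret*

- *(a) $O(\sqrt{ALT}\log T)$ with $q(N)=\sqrt{N/T}$;*
- *(b) $O(A^{3/4}\sqrt{ST}\log T)$ with $q(N)=A^{-1/4}\sqrt{N/T}$;*
- *(c) $O(\sqrt{AST}\log T)$ with the constant $q=\sqrt{S/(AT)}$.*

*Parts (a) and (b) use no information about the changes.*

For comparison, we recall the standard lower bound [2]. For $n\ge A$ there is a $\Delta$ such that, if one uniformly random action has Bernoulli mean $\frac12+\Delta$ and the rest have mean $\frac12$, every algorithm has regret $\Omega(\sqrt{An})$ in $n$ trials. Concatenating $S\le T/A$ independent copies gives $\Omega(\sqrt{AST})$, with at most $A+2(S-1)$ pieces. Hence (a) is optimal up to one logarithm for all $2A\le L\le T/A$ simultaneously. The same holds for (c) when $S\le T/A$.

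The proof has two parts. An inferior action pays $O(\log T)$ regret per probe, whatever its gap. An underestimated best action can lose reward for a long time, but it then raises an alarm with probability proportional to the loss. Each alarm makes it probe more often, so the losses can be summed.

*Proof of Theorem 1.* Write $v_i^\pm=\tilde v_i^\pm+Z_i$, where $\tilde v_i^\pm$ undergoes the same updates and resets with each reward replaced by its mean. The noise $Z_i$ is a sum of martingale differences with weights $\eta_i(1-\eta_i)^l$, whose squares sum to at most $\eta_i$. Fix the action, the index $i$, and the first and last pull numbers in this sum. The Azuma–Hoeffding inequality bounds the probability that the sum exceeds $b_i$ in absolute value by $2e^{-2b_i^2/\eta_i}\le2e^{-2\Lambda}$. There are at most $T^4$ such choices, so $|Z_i|\le b_i$ holds throughout with probability at least $1-T^{-2}$.

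If a reward would violate one of these bounds, replace it and all later rewards by their means. The noise then only shrinks, and the regret changes by at most $1$. The rest of the proof uses only the randomness of the probes and of step 3. We may therefore assume that $|Z_i|\le b_i$ always holds.

Call an action *$i$-settled* if it has been pulled at least $4^i$ times since the current phase began and since its latest alarm.

**Lemma 1.** *Action $a$ always has $N\le S_a$, and it raises at most one alarm per phase. In a given phase, let $\mu$ be its mean and $u_0$ its initial ceiling. Then:*

1. *$x\ge\min(u_0,\mu)$ throughout the phase, and $x\ge\mu$ after an alarm in the phase.*
2. *$x\le\mu+5b_i$ whenever it is $i$-settled.*
3. *If $u_0<\mu-3b_i$, it raises an alarm by its $4^i$-th pull in the phase.*

*Proof.* After an initialization, and for as long as the mean stays at $\mu$, we have $\tilde v_i^-\le\mu\le\tilde v_i^+$. Therefore $v_i^--b_i\le\mu\le u$ and $x\ge\mu$, and no alarm occurs. Each alarm thus requires a new change in the action's own mean. This proves the counting claims and the second half of (1).

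At the start of the phase, $u_0\le v_i^++b_i\le\tilde v_i^++2b_i$. Until an alarm, $\tilde v_i^+$ moves toward $\mu$. So $v_i^++3b_i\ge\tilde v_i^++2b_i\ge\min(u_0,\mu)$, which completes (1).

After $4^i$ updates in the phase without a reset, $|\tilde v_i^\pm-\mu|\le e^{-\Lambda}\le b_i$, and hence $|v_i^\pm-\mu|\le2b_i$. This gives (2). Under the hypothesis of (3), it also gives $v_i^--b_i\ge\mu-3b_i>u_0\ge u$, which triggers the alarm. ∎

**Lemma 2.** *If an action has level at most $k\le J$, then its level exceeds $k$ after at most $\frac43\,4^k$ further pulls. No burst of index $k$ or more starts in between.*

*Proof.* While the level is at most $k$, only bursts of index below $k$ can start. So burst $k$ is over within $4^k$ pulls. If the level is then still at most $k$, it is at most $k-1$. Induction gives at most $4^k+\dots+4\le\frac43\,4^k$ pulls. ∎

We use Lemma 2 in the following form. Suppose a pull is made at a level above $i$ and draws $I$. If $I>i$, the level stays above $i$. If $I\le i$, the level is above $i$ again as soon as it exceeds $I$, which takes at most $\frac43\,4^I$ pulls.

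Call an action *$i$-quiet* if it is $i$-settled and its level exceeds $i$. By Lemma 1, an $i$-quiet action with mean $\mu$ that does not probe bids at most
$$\mu+5b_i+24b_{i+1}=\mu+17b_i.\tag{2}$$

**Lemma 3.** *Let $i\in[J]$. Let $H$ be a random interval within a phase, where membership of each trial is decided before that trial. Suppose that during $H$, action $a$ can win while $i$-quiet only by probing. Conditionally on the history at the start of $H$, its expected number of pulls in $H$ is at most*
$$6\cdot4^i+4\cdot2^i\,q(S_a)\,\mathbb E|H|.$$

*Proof.* Consider the sequence of pulls of $a$ in $H$. Those made while it is not $i$-settled form at most two runs, each of length at most $4^i$.

The pulls made while it is $i$-settled with level at most $i$ also form runs. Each begins at the start of $H$, after an unsettled run, or after an $i$-quiet pull. There are at most three runs of the first two kinds. By Lemma 2 they contain at most $4\cdot4^i$ pulls in total.

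An $i$-quiet pull, together with the run that follows it, has expected length at most
$$1+\sum_{k\le i}2^{-k}\cdot\tfrac43\,4^k\le4\cdot2^i.$$
Every $i$-quiet pull is a probe, and the expected number of probes is at most $q(S_a)\mathbb E|H|$. ∎

Now fix a phase of length $\tau$ and condition on the history at its start. Fix a best action $*$ in this phase. Let $\mu^*$ be its mean, $u_0$ its initial ceiling and $q_0$ its initial probe probability. Let $j$ be the smallest $i\in[J]$ with $u_0<\mu^*-3b_i$, or $J+1$ if there is none. Since $b_{j-1}=2b_j$ and $6b_1\ge1$, Lemma 1 shows that $*$ has
$$x\ge\mu^*-6b_j\quad\text{throughout the phase.}\tag{3}$$
Let $Y$ be the number of trials of the phase up to and including the alarm of $*$, with $Y=\tau$ if there is no alarm. Let $\pi$ be the probability of this alarm, and put $Q=\sum_aq(S_a)$.

**Lemma 4.** *If $j\le J$ and $2^jQ\le\frac18$, then $\mathbb EY\le60A4^j+2^{j+2}\pi/q_0$.*

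*Proof.* We first bound how long rivals can delay a burst. Let $i\le j$. From any stopping time, let $H$ be the interval that lasts until $*$ has level above $i$ or the phase ends. During $H$, action $*$ bids at least $\mu^*+18b_i$, by (3). By (2), Lemma 3 applies to every other action. Action $*$ itself is pulled at most $\frac43\,4^i$ times. Hence $\mathbb E|H|\le6A4^i+4\cdot2^iQ\,\mathbb E|H|$, and so
$$\mathbb E|H|\le12A4^i,\tag{4}$$
conditionally on the history at the start of $H$.

Put $D=24A4^j$. Call a trial *early* if at least $D$ trials of the phase follow it, and *idle* if $*$ has level above $j$. Let $\mathcal W$ consist of the early trials up to and including the first on which $*$ raises an alarm or starts burst $j$. If there is no such trial, $\mathcal W$ contains all early trials. Let $n$ be the number of idle trials in $\mathcal W$ on which $*$ is pulled.

Each of these $n$ pulls starts burst $j$ with probability $2^{-j}$, and this happens at most once in $\mathcal W$. Therefore
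$$2^{-j}\,\mathbb En=\Pr(*\text{ starts burst }j\text{ in }\mathcal W).$$
By (4) and Markov's inequality, such a burst finishes within the phase with conditional probability at least $\frac12$. In that case $*$ has been pulled $4^j$ times, so by Lemma 1 it has raised an alarm. Thus
$$\mathbb En\le\min(2^j,\,2^{j+1}\pi).$$

Every trial counted by $Y$ belongs to one of four groups.

- *Idle trials in $\mathcal W$.* On each of them $*$ wins with probability at least $q_0(1-Q)\ge q_0/2$. Their expected number is at most $2\,\mathbb En/q_0\le2^{j+2}\pi/q_0$.
- *The initial run of non-idle trials.* By (4), its expected length is at most $12A4^j$.
- *The complete runs of non-idle trials that follow the $n$ pulls.* These include the run started by burst $j$, if there is one. By Lemma 2 and (4), their expected total length is at most $\mathbb En\sum_{i\le j}2^{-i}\cdot12A4^i\le24A4^j$.
- *Trials that are not early.* There are at most $D=24A4^j$ of these.

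Adding the four bounds proves the lemma. ∎

We can now bound the regret of the phase. Put $\varepsilon=\Lambda(\sqrt{A/\tau}+8Q)$, and note that $b_J\le\Lambda/\sqrt T\le\varepsilon$. Actions whose gap $\Delta=\mu^*-\mu(a)$ is at most $24\varepsilon$ cost at most $24\varepsilon\tau$ in total.

For any other action $a$, let $i$ be the smallest index with $24b_i<\Delta$. Then $i\le J$ and $\Delta\le48b_i$, so $2^i\le2\sqrt{\tau/A}$. By (2), when $a$ is $i$-quiet and does not probe, it bids less than $\mu^*-7b_i$. Lemma 3 therefore applies to $a$ on the part of the phase after the alarm of $*$. If $i\le j$, then by (3) it applies on the whole phase. In either case the pulls it covers cost at most
$$48b_i\big(6\cdot4^i+4\cdot2^iq(S_a)\tau\big)=O\big(\Lambda(\sqrt{\tau/A}+q(S_a)\tau)\big).$$

It remains to count the pulls, in the first $Y$ trials, of actions with $i>j$. Such an action has $24\varepsilon<\Delta\le24b_j$. If one exists, then $b_j>\varepsilon$, which implies $j\le J$, $2^jQ\le\frac18$ and $2^j\le\sqrt{\tau/A}$. By Lemma 4 these pulls cost at most
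$$24b_j\,\mathbb EY=O\big(\Lambda(\sqrt{A\tau}+\pi/q_0)\big).$$
The regret of the phase is therefore $O\big(\Lambda(\sqrt{A\tau}+Q\tau+\pi/q_0)\big)$.

Finally we sum over phases. Let $n_a$ be the number of phases in which $a$ is the designated best action and raises an alarm, so that $\sum_an_a\le S$. The counter of $a$ has a different value at the start of each of these phases. Since $q$ is nondecreasing and $\sum\sqrt\tau\le\sqrt{ST}$,
$$R=O(\Lambda)\Big(\sqrt{AST}+T\sum_aq(S_a)+\mathbb E\sum_a\sum_{N=1}^{n_a}\frac1{q(N)}\Big).$$
For $q(N)=\gamma\sqrt{N/T}$, the Cauchy–Schwarz inequality bounds the last two terms by $\gamma\sqrt{ALT}$ and $2\sqrt{AST}/\gamma$. Taking $\gamma=1$ gives (a), because $S\le L$. Taking $\gamma=A^{-1/4}$ gives (b), because $L\le AS$. In case (c), both terms are at most $\sqrt{AST}$. ∎

We next consider ensemble size, which [1] found to matter in simulation. In the turnover circuit it is the only parameter, and it sets the balance between precision and speed of relearning.

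**Theorem 2.** *Suppose that before each trial an adversary, having seen all earlier trials, chooses the means and a nonempty set of available actions. Only these actions bid, and regret is measured against the best of them. Let $T_a$ be the number of trials on which $a$ is available. For $M\ge2$, the turnover circuit has*
$$R=O(\log^2M)\cdot\mathbb E\sum_a\Big(MS_a+\frac{T_a}M\Big).$$
*If at most $k$ actions are available per trial and a bound $L\le T$ on $\sum_aS_a$ is known, then $M=2\lceil\sqrt{kT/L}\rceil$ gives $R=O(\sqrt{kLT}\log^2T)$.*

The idea is to examine one threshold at a time. The number of weights above a threshold is a random walk, and its drift is the expected prediction error at that threshold.

*Proof.* Fix an action with current mean $\mu$ and a threshold $\theta\in(0,1)$. Let $W(\theta)$ be the number of its plastic weights above $\theta$. When the action is pulled, $W$ rises by one with probability $\mu(1-\theta)$ and falls by one with probability $(1-\mu)\theta$. Moves out of $\{0,\dots,M\}$ are suppressed. The two probabilities differ by $\mu-\theta$.

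*A potential for the walk.* Consider such a walk with upward probability $p$ and downward probability $p-\epsilon$, where $\epsilon>0$. Put $\rho=1-\epsilon/p\le e^{-\epsilon}$. Let $g\ge0$ be nonincreasing, and let $\bar g$ be its mean under the law proportional to $\rho^{M-w}$. Define
$$d_w=\frac1p\sum_{s=0}^w\rho^{w-s}\big(g(s)-\bar g\big),\qquad\phi(w)=\sum_{s=w}^Md_s.$$
Then $d_{-1}=d_M=0$, and $d_w\ge0$ because $g$ is nonincreasing. Summing the geometric series gives $0\le\phi\le\epsilon^{-1}\sum_wg(w)$. The expected change of $\phi$ in one step from $w$ is
$$-pd_w+p\rho\,d_{w-1}=\bar g-g(w).$$

We apply this to every $\theta$ with $\epsilon=|\mu-\theta|\ge1/M$.

- For $\theta<\mu$, take $g_\theta=(M-W)/(W+1)$. Its values sum to at most $M(1+\ln M)$. The mean $\bar g_\theta$ only increases if $\rho$ is replaced by $e^{-\epsilon}$, and then the normalizing sum is at least $1/(2\epsilon)$. Splitting at $W=M/2$ gives
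$$\bar g_\theta\le\frac4{M\epsilon}+2\epsilon M(1+\ln M)e^{-\epsilon M/2}.$$
- For $\theta>\mu$, use the walk $M-W$ and take $g_\theta=\mathbf 1\{W>(\ln M)/\epsilon\}$. Its values sum to at most $M$, and $\bar g_\theta\le1/M$.

Let $G=\int g_\theta\,d\theta$ and $\Phi=\int\phi_\theta\,d\theta$, both taken over these thresholds at the current state. Then $0\le\Phi=O(M\log^2M)$, and a pull changes $\Phi$ in expectation by at most $O(\log M/M)-G$. A change in the mean raises $\Phi$ by at most $O(M\log^2M)$. Telescoping gives
$$\mathbb E\sum_{\text{pulls of }a}G=O(\log^2M)\cdot\mathbb E\big(MS_a+T_a/M\big).\tag{5}$$

*The regret of one trial.* Condition on the past. Let $\alpha$ be the winner, $B$ its bid, and $*$ a best available action. Then
$$\mu(*)-\mu(\alpha)\le\frac2M+\int_{0<\theta\le\mu(*)-1/M}\mathbf 1\{B\le\theta\}\,d\theta+\int_{\mu(\alpha)+1/M\le\theta<1}\mathbf 1\{B>\theta\}\,d\theta.$$

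Action $*$ bids above $\theta$ with probability $(W_*+1)/(M+1)$. It then wins if all other bids are at most $\theta$. By independence of the bids,
$$\Pr(B\le\theta)\le\Pr(\alpha=*)\,\frac{M-W_*}{W_*+1}.$$
For an available action $a$ and $\theta=\mu(a)+\epsilon$,
$$\Pr(\alpha=a,\ B>\theta)\le\Pr(\alpha=a)\,\mathbf 1\{W_a>(\ln M)/\epsilon\}+\frac{1+(\ln M)/\epsilon}{M+1}.$$
Integrate both inequalities. The expected regret of the trial is at most the expected value of $G$ for the winner, plus $O(\log^2M/M)$ for each available action. Summing over trials and applying (5) proves the theorem. ∎

Both circuits depart from plain averaging. Our last result shows that some departure is needed to obtain Theorem 1, however large and diverse the ensemble is.

**Theorem 3.** *Consider the averaging circuit on two actions, with any $M$ and $K$, any constant learning rates in $(0,1]$, and any nonnegative initial weights, the same for both actions. There is a universal $c>0$ such that, for every integer $1\le\ell\le cT^{2/3}$, some task with rewards in $[0,1]$ has either*

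- *$S\le3$ and $R\ge cT/\ell$, or*
- *$S\le T/\ell$ and $R\ge cT$.*

*In particular, for large $T$, taking $\ell=\lceil T^{1/3}\rceil$ gives a task with $R=\Omega(T^{1/6}\sqrt{ST})$.*

The circuit samples its timescales without regard to the rewards. Either most samples are too noisy to resolve a small gap, or most are too slow to follow frequent reversals.

*Proof.* For a $K$-subset $\xi$, put
$$\kappa_\xi(l)=\frac1K\sum_{i\in\xi}\eta_i(1-\eta_i)^l,\qquad c_\xi(n)=\frac1K\sum_{i\in\xi}\bar v_i(1-\eta_i)^n,\qquad\nu_\xi=\sum_{l<T}\kappa_\xi(l).$$
Both $\kappa_\xi$ and $c_\xi$ are nonincreasing. After rewards $r_1,\dots,r_n$, the bid from $\xi$ is $c_\xi(n)+\sum_{l<n}\kappa_\xi(l)r_{n-l}$. Call $\xi$ *fast* if $\sum_{l<6\ell}\kappa_\xi(l)\ge\nu_\xi/4$, and *slow* otherwise.

Write $\xi,\xi'$ for the subsets drawn by actions 1 and 2, and $n_1,n_2$ for their pull counts. An *error* is a pull of the worse action. We use the following consequence of exchangeability. If a family of subsets has probability $\zeta$ and $\psi$ is any score, then with probability at least $\zeta^2/2$ both draws lie in the family and $\psi_\xi\le\psi_{\xi'}$. The same holds for the reverse inequality.

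*Case 1: at least half of the subsets are fast.* Put $n=\lfloor T/4\rfloor$, $\Delta=1/(1000\sqrt\ell)$ and $m=\lfloor\Delta n\rfloor$. For small $c$ we have $m\ge12\ell$. Let the rewards be $(\frac12,0)$ for $n+2m$ trials, then $(0,\frac12)$ for $n$ trials, and then $(\frac12+\Delta\pm\frac14,\frac12)$. The signs are independent and uniform, and are indexed by the pulls of action 1. Let $e$ count the errors in the first $2n+4m$ trials. Each costs at least $\Delta$.

Consider one of the first $2m$ trials of the third phase, and suppose at most $m$ errors have occurred. Then $n-m\le n_2\le n_1\le n_2+6m$. Monotonicity gives $m\kappa_\xi(n-m)\le2\Delta\nu_\xi$. Define
$$\psi_\xi=c_\xi(n_2)+\tfrac12\sum_{l<n_2}\kappa_\xi(l)-\Delta\nu_\xi.$$
Action 2 has received at most $m$ zeros, all at lags of at least $n-m$. So it bids at least $\psi_{\xi'}$.

Suppose action 1 has been pulled $s$ times in the third phase, and let $X_\xi(s)$ be the contribution of the random signs to its bid. Its $n_1-n_2$ extra pulls add at most $6\Delta\nu_\xi$, and its higher mean adds at most $\Delta\nu_\xi$. So it bids at most $\psi_\xi+8\Delta\nu_\xi+X_\xi(s)$.

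For fast $\xi$ and $s\ge6\ell$, the Cauchy–Schwarz inequality shows that $X_\xi(s)$ has standard deviation at least $\nu_\xi/(40\sqrt\ell)$. By symmetry and the Paley–Zygmund inequality, $\Pr(X_\xi(s)<-8\Delta\nu_\xi)\ge3/32$. Let $\zeta_s$ be the fraction of subsets with $X_\xi(s)<-8\Delta\nu_\xi$. Then $\mathbb E\zeta_s\ge3/64$.

On the first trial under consideration with a given value of $s$, an error has conditional probability at least $\zeta_s^2/2$. If $e\le m$, such a trial exists for every $s<m$. Hence
$$\mathbb Ee\ge\tfrac12\sum_{s=6\ell}^{m-1}\Big((3/64)^2-\Pr(e>m)\Big).$$
Since $m\Pr(e>m)\le\mathbb Ee$, we obtain $\mathbb Ee=\Omega(m)$. Thus $R=\Omega(\Delta m)=\Omega(T/\ell)$.

*Case 2: at least half of the subsets are slow.* Repeat a cycle of $\ell$ trials with rewards $(1,0)$ followed by $2\ell$ trials with rewards $(0,\frac1{16})$. For small $c$ we have $T\ge36\ell$, and $S\le T/\ell$. Let $e$ count all errors.

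Call a cycle *calm* if, for every $h$ up to the number of earlier cycles, the $h$ cycles before it contain at most $h\ell/4$ errors. At most $4e/\ell$ cycles are not calm. To see this, take the last such cycle and a violating $h$. Charge it and its $h-1$ predecessors to the errors in the $h$ cycles before it, and repeat on the remaining cycles. No error is charged twice.

Consider a trial in the second part of a calm cycle that starts after $T/2$ trials. It has $j\ge6$ earlier cycles, so $n_1\le\frac54j\ell+3\ell\le\frac74j\ell\le n_2$. With $\psi_\xi=c_\xi(n_1)+\nu_\xi/16$, action 2 therefore bids at most $\psi_{\xi'}$.

Now let $6\ell\le s\le\lceil T/2\rceil$. The last $s$ rewards of action 1 (all of them, if there are fewer) include those from the preceding $\lfloor s/(3\ell)\rfloor-1$ cycles. By calmness, at least $(s-6\ell)/4$ of them equal $1$. For slow $\xi$, summation by parts gives
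$$\sum_{l<n_1}\kappa_\xi(l)r_{n_1-l}\ge\tfrac14\sum_{6\ell\le l<T/2}\kappa_\xi(l)>\tfrac14\Big(\frac{\nu_\xi}2-\frac{\nu_\xi}4\Big)=\frac{\nu_\xi}{16}.$$
So action 1 bids more than $\psi_\xi$, and the trial is an error with conditional probability at least $1/8$. Summing over these trials,
$$\mathbb Ee\ge\frac{2\ell}8\Big(\frac T{6\ell}-2-\frac{4\,\mathbb Ee}\ell\Big).$$
Hence $\mathbb Ee=\Omega(T)$ and $R=\Omega(T)$. ∎

---

[1] Wang, Lynch and Halassa, "The contribution of distributional activities of dopamine in the exploration" (2023).

[2] Auer, Cesa-Bianchi, Freund and Schapire, "The nonstochastic multiarmed bandit problem" (2002).

[3] Auer, Gajane and Ortner, "Adaptively tracking the best bandit arm with an unknown number of distribution changes" (2019); Chen, Lee, Luo and Wei, "A new algorithm for non-stationary contextual bandits: efficient, optimal, and parameter-free" (2019); Wei and Luo, "Non-stationary reinforcement learning without prior knowledge: an optimal black-box approach" (2021).

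[4] Zhang, "Toward optimal switching regret for multi-armed bandits with oblivious adversary" (2026), arXiv:2609.13547.

[5] Garivier and Moulines, "On upper-confidence bound policies for switching bandit problems" (2011).

[6] Besson, Kaufmann, Maillard and Seznec, "Efficient change-point detection for tackling piecewise-stationary bandits" (2022); Gerogiannis et al., "Detection augmented learning in non-stationary bandit environments" (2026), arXiv:2610.25782.

[7] Seznec, Ménard, Lazaric and Valko, "A single algorithm for both restless and rested rotting bandits" (2020).

[8] Wang, Lynch and Halassa, "The neural basis for uncertainty processing in hierarchical decision making" (2025).

[9] Lepski, "On a problem of adaptive estimation in Gaussian white noise" (1990).

[10] Agrawal and Goyal, "Further optimal regret bounds for Thompson sampling" (2013).

[11] Guiol, Machado and Schinazi, "A stochastic model of evolution" (2011).
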